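\documentclass[11pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\High}{\mathrm{H}}
\newcommand{\Low}{\mathrm{L}}
\newcommand{\Easy}{\mathrm{E}}
\newcommand{\Hard}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Conditions for Diagnosis under Hidden Task Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluator who privately knows a task can signal it by buying a public test of an agent's ability. Izgarshev and Lukyanov give sufficient conditions, with two ability levels, for D1 to select purchase on the difficult task alone. For two tasks, and barring ties, we give necessary and sufficient conditions for any prior, ability distribution, diagnostic, and convex effort cost. We then allow finitely many tasks, a menu of diagnostics, and money burning. If effort responds strictly to its return and each diagnostic satisfies a monotone single-index condition, D1 payoffs are unique and independent of the prior, even when diagnostics rank tasks differently. Within this setting, with two ability levels, graded tasks, and freely designed tests, hiding the task makes the chosen test weakly more informative wherever high ability has the higher return to effort.
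\end{abstract}

\section{Introduction}
\label{sec:introduction}

A manager who orders a skills test before assigning a project gives her employee two things to think about. One is the score. The other is that the manager, who has seen the project, thought a test worth paying for. The employee's preparation depends on both, and the manager knows this when she places the order.

\citet{IL}, henceforth IL, model this situation with two tasks, two ability levels, and one diagnostic. Their main theorem says that the D1 refinement selects a unique equilibrium, in which the diagnostic is bought on the difficult task alone, although nobody would buy it if the task were known. The theorem requires difficult tasks to be rare. It also requires a price so high that the easy-task evaluator would lose money even if every agent worked. IL note that this bound is only sufficient, and they hold the diagnostic fixed throughout.

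We ask exactly when their conclusion holds, and what becomes of it when there are many tasks and the evaluator can choose how to signal.

Theorem~\ref{thm:exact} answers the first question for two tasks. Barring ties, three conditions are necessary and sufficient for separation to be a strict equilibrium and the only D1 outcome. The prior, the ability distribution, the returns to effort, the diagnostic, and the convex effort cost are arbitrary. In the binary model of IL the conditions reduce to an explicit price interval. Their lower bound is sharp if the agent would work when the two tasks seem equally likely. Otherwise it can be lowered, and separation is selected in populations for which their interval is empty. The theorem also gives the exact interval for noisy diagnostics, where IL require accuracy close to one.

The second question matters because a fee can separate types without producing any information. We show that at the prices IL consider, an evaluator who may simply burn money buys no diagnostic in any D1 equilibrium of their baseline model. One might conclude that the link between hidden difficulty and diagnosis depends on forbidding other signals. It does not. A test directs effort toward the agents who are productive on the evaluator's own task, and so makes imitation less attractive than burned money does.

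Theorem~\ref{thm:many} solves the game with finitely many tasks, a menu of diagnostics, and money burning, when effort responds strictly to its return. It covers two environments. In one, tasks are unordered and each diagnostic ranks them by its own index, as happens whenever only one result can motivate effort. In the other, tasks are graded between two extremes and diagnostics may have any form, subject to a lower bound on prices and a condition on the shape of effort. In both, D1 payoffs are unique and do not depend on the prior. Theorem~\ref{thm:blackwell} specializes to graded tasks, two ability levels, and freely designed tests. On every task where high ability has the higher return to effort, hiding the task leads to a weakly more informative test. Proposition~\ref{prop:design} returns to binary effort and, at fees too high for a known easy task, determines when every D1 equilibrium involves diagnosis.

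The model and the two benchmarks are due to IL. The idea that a principal's intervention reveals what she knows about a task goes back to \citet{BT}, and \citet{ILb} study signaling through the choice of a pass mark. We use D1 as developed by \citet{BS} and \citet{CK}. The standard uniqueness theorems \citep{CS,Ramey} select the least-cost separation of \citet{Riley} under a common ordering of types; see also \citet{Engers}. Our proof of Theorem~\ref{thm:many} borrows their device of overbidding slightly to exclude lower types. For unordered tasks we replace induction on types by the argument behind shortest-path algorithms \citep{Knuth}. Burned money as a signal is studied by \citet{AB}.

The closest precedents for Theorem~\ref{thm:blackwell} are \citet{Hedlund} and \citet{Jiang}, who give conditions under which an informed sender separates by running a more informative experiment. Their sender holds information about the state being tested, and has no purely dissipative signal. Here her information is independent of what is tested, and she could separate by burning money alone. Our proof uses concavification \citep{KG,GK} and the notion of coarse convexity of \citet{CuS}. What is new is that the equilibrium incentive to deter imitation is a coarsely more convex objective than the incentive to motivate.

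\medskip
Section~\ref{sec:model} sets out the model. Section~\ref{sec:hidden} gives the exact conditions, and Section~\ref{sec:benchmarks} checks the benchmarks. Section~\ref{sec:many} treats many tasks and menus, and Section~\ref{sec:design} treats design. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Environment}
\label{sec:model}

We keep the timing of IL and remove their restrictions on ability, effort, and the diagnostic.

\subsection{Tasks, ability, and effort}

An evaluator privately observes a task \(t\), drawn from a finite set \(T\) with a full-support prior. The agent's ability \(\theta\) is independent of \(t\), has an arbitrary distribution, and is unknown to both players. Effort \(e\in[0,1]\) adds \(e\Delta_t(\theta)\) to the probability of success, where \(0<\Delta_t(\theta)\le1\). The evaluator maximizes this addition less her expenditure. Write \(m_t=\Ex[\Delta_t(\theta)]\).

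The agent's effort cost \(C\), measured in units of her value of success, is continuous and convex, with \(x\equiv C'(0+)>0\). If she expects a return \(d\), her optimal efforts form the interval
\[
\eta(d)=\operatorname*{arg\,max}_{e\in[0,1]}\{de-C(e)\}.
\]
The correspondence \(\eta\) is nondecreasing and equals \(\{0\}\) for \(d<x\). Random effort can be replaced by its mean. In particular, \emph{binary effort} is the case \(C(e)=xe\), with \(e\) the probability of working.

\subsection{Diagnostics and equilibrium}

A diagnostic produces a public result \(y\) whose distribution depends only on \(\theta\). The evaluator acts publicly, the result is realized if she bought a diagnostic, and the agent then chooses effort. Buying nothing is the \emph{null} diagnostic, which has a single result.

Let \(d_t(y)=\Ex[\Delta_t(\theta)\mid y]\). For a belief \(\mu\) about the task, \(d_\mu\) and \(m_\mu\) denote the corresponding averages. The result does not affect \(\mu\). A \emph{response to \(\mu\)} is a measurable rule \(e(y)\in\eta(d_\mu(y))\), and it gives type \(t\) the gross gain
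\[
G_t=\Ex[d_t(y)e(y)].
\]

We study Perfect Bayesian equilibria in which the evaluator's mixed strategies have countable support. Fix an equilibrium and an unused action, and consider all responses to all beliefs after that action. Type \(s\) is \emph{eliminated} if some type \(t\) strictly gains from the deviation at some response, and strictly gains at every response at which \(s\) weakly gains. A \emph{D1 equilibrium} puts probability zero on eliminated types.\footnote{In an equilibrium some type always survives. Otherwise there would be a cycle of eliminations, whose members' weak-gain and strict-gain sets would all coincide and be nonempty. By Lemma~\ref{lem:connected} this open and closed set would contain every response, so the deviation would be profitable.}

\begin{lemma}
\label{lem:connected}
For any diagnostic and any compact convex set \(M\) of beliefs, the set of pairs \((\mu,G)\), with \(\mu\in M\) and \(G\) the vector of gains from a response to \(\mu\), is compact and connected.
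\end{lemma}

\subsection{The crossing model}

The \emph{crossing model} is the specification of IL. There is an easy task \(\Easy\) and a difficult task \(\Hard\). Ability is high with probability \(\pi\in(1/2,1)\) and low otherwise, and
\[
\Delta_\Easy(\Low)=\Delta_\Hard(\High)=a,
\qquad
\Delta_\Easy(\High)=\Delta_\Hard(\Low)=b,
\qquad 0<b<a.
\]
Thus \(m_\Easy=(1-\pi)a+\pi b\) and \(m_\Hard=(1-\pi)b+\pi a\). We include in the definition their assumption \(m_\Easy<x<m_\Hard\).

Their Theorem~1 concerns binary effort and a perfect diagnostic. It assumes, among other things, that the agent does not work at the prior and that the price satisfies
\begin{equation}
\label{eq:IL}
m_\Easy<K<\pi a.
\end{equation}

\section{Hidden task difficulty}
\label{sec:hidden}

In this section there are two tasks, labeled so that \(m_\Easy\le m_\Hard\). A belief is the probability \(\mu\) of task \(\Hard\), and the prior is \(\rho\in(0,1)\). The evaluator either buys a given diagnostic at price \(K>0\) or does nothing.

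\subsection{Break-even effort}

\begin{assumption}[No ties]
\label{ass:ties}
The sets \(\eta(m_\Easy)\), \(\eta(m_\rho)\), and \(\eta(m_\Hard)\) are singletons, with elements \(e_\Easy\le e_\rho\le e_\Hard\). After a purchase, the response to \(\mu=1\) is almost surely unique.
\end{assumption}

The assumption holds automatically when \(C\) is strictly convex. For each response to a purchase, define
\[
\eps_t=\frac{G_t-K}{m_t}.
\]
This is the effort that the agent would have to supply without a diagnostic to leave type \(t\) indifferent. Type \(t\) is willing to buy exactly when \(\eps_t\) is at least the effort that follows no purchase.

\subsection{D1 selection}

\emph{Separation} is the policy of buying on task \(\Hard\) and not on task \(\Easy\). We say that it is \emph{selected} if it is an equilibrium in which each type strictly prefers her own decision, and no other policy, pure or mixed, occurs in a D1 equilibrium.

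\begin{theorem}
\label{thm:exact}
With two tasks and under Assumption~\ref{ass:ties}, separation is selected if and only if the responses to a purchase satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item The response to \(\mu=1\) has \(\eps_\Easy<e_\Easy\) and \(\eps_\Hard>e_\rho\).
\item Every response to \(\mu\in[\rho,1)\) has \(\eps_\Easy<e_\Easy\) or \(\eps_\Hard<\eps_\Easy<e_\rho\).
\item Every response to \(\mu\in[0,\rho)\) has \(\eps_\Easy<e_\rho\) or \(\eps_\Hard>\min\{\eps_\Easy,e_\Hard\}\).
\end{enumerate}
\end{theorem}

Condition (i) says that the easy type will not pay to be thought difficult, and that the difficult type prefers being identified to being pooled without a diagnostic. Condition (ii) prevents the easy type from joining the difficult type in buying. Condition (iii) prevents a purchase from being read as evidence of an easy task.

The main work is in necessity. As the belief moves toward one, the pair \((\eps_\Easy,\eps_\Hard)\) moves through a connected set. If it starts in a region that (ii) or (iii) forbids, it must cross the boundary of that region, and each such crossing supports another D1 equilibrium.

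\subsection{Price intervals}

In the crossing model the conditions can be solved. For a given diagnostic, let \(G^1_t\) be the gains from the response to \(\mu=1\), and let \(G^0_\Easy\) be the easy type's largest gain from a response to \(\mu=0\).

\begin{corollary}
\label{cor:interval}
Consider the crossing model.
\begin{enumerate}[label=(\roman*)]
\item Let effort be binary, and take any diagnostic with a unique response to \(\mu=1\). Separation is selected if and only if \(m_\rho<x\) and \(\underline K<K<G^1_\Hard\), where
\[
\underline K=
\begin{cases}
m_\Easy & \text{if } x\le(a+b)/2,\\
\max\{G^0_\Easy,G^1_\Easy\} & \text{if } x>(a+b)/2.
\end{cases}
\]
For the perfect diagnostic, \(G^0_\Easy=(1-\pi)a\), \(G^1_\Easy=\pi b\), and \(G^1_\Hard=\pi a\).
\item Let the diagnostic be perfect and let the cost be quadratic, so that \(\eta(d)\) is a positive multiple of \((d-x)_+\) for \(d\le a\). For any prior, separation is selected if
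\[
\eta(a)\max\{(1-\pi)a,\pi b\}<K<\pi a\,\eta(a)-m_\Hard\,\eta(m_\rho).
\]
When \(m_\rho\le x\), this condition is also necessary.
\end{enumerate}
\end{corollary}

The interval \eqref{eq:IL} is therefore exact when \(x\le(a+b)/2\). When \(x>(a+b)/2\), no belief makes both ability types work, and the lower bound falls by \(\min\{(1-\pi)a,\pi b\}\). The resulting interval is always nonempty, whereas \eqref{eq:IL} requires \(\pi>a/(2a-b)\). Part (ii) improves the lower bound \(m_\Easy\eta(a)\) that IL use for selection with continuous effort, and it does not require difficult tasks to be rare.

\begin{example}
Let \(a=0.8\), \(b=0.2\), and \(\rho=0.2\), with binary effort.

If \(\pi=0.55\) and \(x=0.52\), no price satisfies \eqref{eq:IL}. With a perfect diagnostic, separation is nevertheless selected exactly when \(0.36<K<0.44\).

Now take the values \(\pi=0.9\), \(x=0.5\), and \(K=0.4\) used by IL, and a binary diagnostic that is correct with probability \(r\ge1/2\). Then \(\underline K=0.26\). Also \(G^1_\Hard=0.74\) for \(r<0.9\), and \(G^1_\Hard=0.02+0.7r\) for \(r>0.9\). Apart from the tie at \(r=0.9\), separation is selected at every accuracy, including the uninformative \(r=1/2\).
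\end{example}

\section{Transparency and commitment benchmarks}
\label{sec:benchmarks}

IL compare hidden difficulty with two institutions. Under \emph{public difficulty} the agent observes the task. Under \emph{commitment} the evaluator fixes a task-independent policy before learning the task. Their comparison extends to the larger interval.

\begin{proposition}
\label{prop:benchmarks}
In the crossing model with binary effort and a perfect diagnostic, suppose separation is selected. Then there is no purchase under public difficulty. If \(\rho\le1/2\), there is also none under commitment.
\end{proposition}

The assumptions of IL imply \(\rho<1/2\), so their result is included.

\section{Many tasks and many diagnostics}
\label{sec:many}

That an uninformative diagnostic can be selected suggests that the fee alone may be doing the signaling. To separate the fee from the information, we now let the evaluator spend money without learning anything.

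\subsection{Menus and money burning}

The task set \(T\) is any finite set. A menu \(Z\) contains the null diagnostic \(z=0\) at price \(K_0=0\), and other diagnostics at prices \(K_z>0\). The evaluator publicly chooses \(z\in Z\) and an expenditure \(k\ge K_z\), burning the excess.

Effort is \emph{responsive} if \(\eta\) is single-valued and strictly increasing between \(x\) and the supremum of the increments \(\Delta_t(\theta)\). The continuous-effort model of IL is an example. With responsive effort, let \(G_z(s;t)\) be the gain from \(z\) on task \(s\) when the agent believes the task is \(t\). Let
\[
P_z(t)=G_z(t;t)-K_z
\]
be the payoff from \(z\) under public difficulty. Call a result \emph{live} if \(d_t(y)>x\) for some task \(t\). We use either of the following assumptions.

\begin{assumption}[Unordered tasks]
\label{ass:unordered}
The menu is finite. For each \(z\) there are an index \(\tau_z:T\to\mathbb R\) and bounded functions \(\alpha_z\) and \(\beta_z>0\) such that
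\[
d_t(y)=\alpha_z(y)+\tau_z(t)\beta_z(y)
\]
for every task \(t\) and every live result \(y\).
\end{assumption}

A diagnostic with at most one live result always has such an index, whatever the tasks. The indices of different diagnostics need not agree. For instance, take three tasks and three equally likely abilities, with increment \(a\) when ability matches the task and \(b\) otherwise, where \((a+b)/2\le x<a\). The test of whether \(\theta=j\) has one live result, and ranks task \(j\) above the other two.

\begin{assumption}[Graded tasks]
\label{ass:graded}
The tasks are points of \([0,1]\), with \(\Delta_t=(1-t)\Delta_\Easy+t\Delta_\Hard\) for two increment functions \(\Delta_\Easy\) and \(\Delta_\Hard\). Set \(\tau_z(t)=t\) and \(t_1=\min T\).
\begin{enumerate}[label=(\alph*)]
\item The menu is compact, as a set of prices and distributions of \((d_\Easy(y),d_\Hard(y))\).
\item \(m_{t_1}<x\), and \(G_z(t;t_1)<K_z\) for all \(t\in T\) and \(z\ne0\).
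\item Either \(\eta\) is convex up to the supremum of the increments, or some \(t^\circ\in[0,1]\) has \(\Delta_{t^\circ}(\theta)<x\) for all \(\theta\).
\end{enumerate}
\end{assumption}

Here \(t\) can be the share of difficult components in a project, or the posterior of an imperfectly informed evaluator. Part (b) says that no purchase pays if it is attributed to the easiest task. In the crossing model, part (c) holds if the cost is quadratic or if \(x>(a+b)/2\).

\subsection{D1 selection}

For \(u\in\mathbb R_+^T\), define
\begin{equation}
\label{eq:Phi}
\Phi_t(u)=\max_{z\in Z}\ \min\Big\{P_z(t),\ \min_{s:\,\tau_z(s)<\tau_z(t)}\big[u_s+G_z(t;t)-G_z(s;t)\big]\Big\},
\end{equation}
where an empty minimum is \(+\infty\). The first term reflects the price of the diagnostic. The second reflects the expenditure needed to deter the types that this diagnostic ranks below \(t\).

\begin{theorem}
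\label{thm:many}
Suppose the evaluator may burn money, effort is responsive, and Assumption~\ref{ass:unordered} or Assumption~\ref{ass:graded} holds. Then \(u=\Phi(u)\) has exactly one solution in \(\mathbb R^T_+\). For every prior a D1 equilibrium exists, and in every D1 equilibrium:
\begin{enumerate}[label=(\roman*)]
\item type \(t\) obtains \(u_t\);
\item she uses only diagnostics \(z\) that attain the maximum in \(\Phi_t(u)\), and spends \(G_z(t;t)-u_t\) when she uses \(z\);
\item the agent supplies the effort she would choose if she knew the task and the result.
\end{enumerate}
\end{theorem}

The evaluator's action thus conveys everything about the task that matters for effort. If each maximizer is unique, the whole outcome is unique.

\section{When hidden difficulty sharpens the diagnostic}
\label{sec:design}

We now let the evaluator design the test. There are two ability levels, and \(q\) denotes the posterior probability of high ability, with prior \(\pi\in(0,1)\).

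\subsection{Responsive effort}

Under public difficulty the evaluator cares only about \(P_z(t)\). Under hidden difficulty she also cares, by \eqref{eq:Phi}, about how much more the induced effort is worth on her task than on easier ones. The second concern can only push her toward more information.

\begin{theorem}
\label{thm:blackwell}
Suppose the evaluator may burn money, effort is responsive, and Assumption~\ref{ass:graded} holds, with two ability levels, \(\Delta_\Hard(\Low)<\Delta_\Easy(\Low)\), and \(m_\Hard>m_\Easy\). Besides the null diagnostic, let the menu contain every experiment, at price \(K+\Ex[c(q)]-c(\pi)\), where \(K>0\) and \(c\) is continuous and convex.

Fix a task \(t\) with \(\Delta_t(\High)\ge\Delta_t(\Low)\). Under public difficulty, type \(t\) has a least informative optimal diagnostic, possibly the null one. Every diagnostic she uses in a D1 equilibrium under hidden difficulty is at least as informative, in the sense of Blackwell.
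\end{theorem}

The gap can be as wide as possible.

\begin{example}
Take the crossing model with \(T=\{0,1\}\), \(a=0.8\), \(b=0.2\), \(\pi=0.9\), \(\eta(d)=2(d-0.5)_+\), and \(c=0\). Assumption~\ref{ass:graded} holds for \(K>0.048\), and \(u_0=0\). On the difficult task, both terms in \eqref{eq:Phi} are expectations of convex, nonaffine functions of \(q\), so the perfect diagnostic is the unique best purchase. Comparing it with the null diagnostic gives
\[
u_1=\max\big\{\min\{0.432-K,\ 0.324\},\ \min\{0.3552,\ 0.2304\}\big\}.
\]
For \(0.0768<K<0.2016\), nothing is bought under public difficulty. Under hidden difficulty the difficult evaluator reveals ability completely, whatever the prior.
\end{example}

\subsection{Binary effort}

Binary effort is not responsive, so the baseline model of IL needs its own argument. In that model, the most that a costless experiment can earn on a known easy task is
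\[
K^*=\frac{(1-\pi)(a-b)x}{x-b}<m_\Easy.
\]

\begin{proposition}
\label{prop:design}
Consider the crossing model with binary effort, \(m_\rho<x\), and \(\rho\le1/2\). Suppose the evaluator may burn money and may buy any experiment at a flat fee \(K>K^*\). Then nothing is bought under public difficulty. Under hidden difficulty:
\begin{enumerate}[label=(\roman*)]
\item If \(x>(a+b)/2\) and \(K<m_\Easy\), a D1 equilibrium exists. In every D1 equilibrium the difficult evaluator buys an informative diagnostic, and it is perfect if \(K\le\pi b\). Nothing is bought under commitment.
\item In all other cases, some D1 equilibrium has no purchase. If \(K>m_\Easy\), no D1 equilibrium has a purchase.
\end{enumerate}
\end{proposition}

Money burning therefore removes diagnosis throughout the interval \eqref{eq:IL}. The effect that IL identify reappears at lower prices, provided \(x>(a+b)/2\). For example, with \(a=0.8\), \(b=0.2\), \(\pi=0.9\), and \(x=0.6\), every fee in \((0.09,0.18]\) leads to perfect diagnosis on a hidden difficult task and to no diagnosis in either benchmark.

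\section{Conclusion}
\label{sec:conclusion}

With two tasks, one diagnostic, and no ties, the selection of separation is settled by comparing two break-even efforts across beliefs. The comparison needs no restriction on ability or on the test. In the model of IL it yields the exact range of prices.

Allowing other signals changes the reason for buying a test. A high fee separates types no better than burned money. A cheap test can do better, because its result concentrates effort where an imitator has little use for it.

The results for many tasks have limits. They use money burning, responsive effort, and a single index for each diagnostic, and the Blackwell comparison uses two ability levels. We have not characterized equilibrium when both the tasks and the diagnostics are unrestricted.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:connected}]
Effort rules form a weakly compact convex subset of \(L^2\). The responses to \(\mu\) are the maximizers of \(\Ex[d_\mu e-C(e)]\). This objective is concave in \(e\) and jointly upper semicontinuous in \((\mu,e)\), and its maximum is continuous in \(\mu\). Hence the response correspondence has nonempty convex values and a compact graph.

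The gains are weakly continuous linear functions of \(e\). The set in question is therefore compact, and it projects onto the connected set \(M\) with connected fibers. Such a set is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let \(\sigma_t\) be the probability that type \(t\) buys. Let \(\mu_1\) and \(\mu_0\) be the beliefs after a purchase and after none, and let \(e_0\) be the effort after none. By monotonicity and Lemma~\ref{lem:connected}, the efforts that respond to some \(\mu_0\in[0,\rho]\) form the interval \([e_\Easy,e_\rho]\). Those that respond to some \(\mu_0\in[\rho,1]\) form \([e_\rho,e_\Hard]\).

\emph{Sufficiency.} By (i), separation is an equilibrium with strict preferences. It satisfies D1 because both actions are used. Now take any D1 equilibrium, and suppose \(\sigma_\Easy>0\). Then \(\mu_1<1\) and \(\eps_\Easy\ge e_0\ge e_\Easy\).

If \(\mu_1<\rho\), then \(\sigma_\Hard<\sigma_\Easy\). The difficult type sometimes does not buy, and \(\mu_0>\rho\). Hence \(e_\rho\le e_0\le e_\Hard\) and \(\eps_\Hard\le e_0\le\eps_\Easy\), contradicting (iii).

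If \(\mu_1\ge\rho\), then (ii) gives \(\eps_\Hard<\eps_\Easy<e_\rho\). Since \(\sigma_\Hard\ge\sigma_\Easy>0\), we have \(e_0\le\eps_\Hard<\eps_\Easy\), so \(\sigma_\Easy=1\) and thus \(\sigma_\Hard=1\). Consider the unused action of not buying. Any effort at which the easy type weakly gains makes the difficult type strictly gain, and \(e_\Hard\) is such an effort. So D1 gives \(\mu_0=1\) and \(e_0=e_\Hard>\eps_\Hard\), a contradiction.

Therefore \(\sigma_\Easy=0\), \(\mu_0\le\rho\), and \(e_0\le e_\rho\). If \(\sigma_\Hard>0\), then \(\mu_1=1\), and (i) gives \(\sigma_\Hard=1\).

If \(\sigma_\Hard=0\), then \(e_0=e_\rho\). By (i) and (ii), a response with \(\eps_\Easy\ge e_\rho\) must be a response to some \(\mu<\rho\). By (iii) it then has \(\eps_\Hard>e_\rho\). The difficult type also strictly gains at \(\mu=1\). So the easy type is eliminated, \(\mu_1=1\), and the difficult type deviates. Only separation remains.

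\emph{Necessity of (i).} Suppose separation is selected. Strictness gives \(\eps_\Easy<e_\Easy<\eps_\Hard\) at \(\mu=1\). Suppose \(\eps_\Hard\le e_\rho\) there. Choose \(\mu_0\in(0,\rho]\) with \(\eps_\Hard\in\eta(m_{\mu_0})\). Set \(e_0=\eps_\Hard\), \(\mu_1=1\), and \(\sigma_\Easy=0\), and choose \(\sigma_\Hard<1\) to generate \(\mu_0\). This is an equilibrium. If \(\sigma_\Hard=0\), the difficult type is not eliminated, because at \(\mu=1\) she is indifferent and the easy type loses. So a second D1 policy exists, a contradiction.

\emph{Four constructions.} Given (i), a response to a belief \(\mu<1\) of any of the following kinds supports a D1 equilibrium other than separation. In each case we set \(\mu_1=\mu\) and use this response after a purchase.
\begin{enumerate}[label=(\alph*)]
\item \(\mu\ge\rho\) and \(\eps_\Easy=e_\Easy\le\eps_\Hard\). Set \(\mu_0=0\), \(\sigma_\Hard=1\), and \(\sigma_\Easy=\rho(1-\mu)/[(1-\rho)\mu]\). If \(\mu=\rho\), not buying is unused. The easy type is then not eliminated, because at effort \(e_\Easy\) she is indifferent and the difficult type does not strictly gain.

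\item \(\eps_\Easy=\eps_\Hard\), with the common value in \([e_\Easy,e_\rho]\) if \(\mu\ge\rho\), and in \([e_\rho,e_\Hard]\) if \(\mu<\rho\). Let \(e_0\) be this value. Choose \(\mu_0\) weakly on the other side of \(\rho\) with \(e_0\in\eta(m_{\mu_0})\). Some policy generates these posteriors after the actions it uses, and both types are indifferent. If an action is unused, this joint indifference shows that neither type is eliminated.

\item \(\eps_\Hard\le\eps_\Easy=e_\rho\). Let neither type buy. The response shows that the easy type is not eliminated. By (i), the response to belief one shows that the difficult type is not eliminated.

\item \(\mu<\rho\) and \(\eps_\Hard=e_\Hard\le\eps_\Easy\). Set \(\mu_0=1\), \(\sigma_\Easy=1\), and \(\sigma_\Hard=\mu(1-\rho)/[\rho(1-\mu)]<1\). Both actions are used.
\end{enumerate}

\emph{Necessity of (ii).} The pairs \((\eps_\Easy,\eps_\Hard)\) that (ii) forbids form the closed set
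\[
X=\{\eps_\Easy\ge e_\rho\}\cup\{e_\Easy\le\eps_\Easy\le\eps_\Hard\}.
\]
Its boundary is contained in
\[
\{\eps_\Easy=e_\Easy\le\eps_\Hard\}
\cup\{e_\Easy\le\eps_\Easy=\eps_\Hard\le e_\rho\}
\cup\{\eps_\Hard\le\eps_\Easy=e_\rho\}.
\]
By (i), the response to belief one lies outside \(X\). If (ii) failed, Lemma~\ref{lem:connected} on \([\rho,1]\) would give a response to some \(\mu\in[\rho,1)\) on the boundary. Then (a), (b), or (c) would apply, a contradiction.

\emph{Necessity of (iii).} The pairs that (iii) forbids form the closed set
\[
Y=\{\eps_\Easy\ge e_\rho,\ \eps_\Hard\le\min\{\eps_\Easy,e_\Hard\}\}\subseteq X.
\]
By (i) and (ii), no response to \(\mu\ge\rho\) lies in \(Y\). If (iii) failed, Lemma~\ref{lem:connected} on \([0,1]\) would give a response on the boundary of \(Y\), necessarily to some \(\mu<\rho\). On that boundary \(\eps_\Easy=e_\rho\), or \(\eps_\Hard=\eps_\Easy\), or \(\eps_\Hard=e_\Hard\). These cases fall under (c), (b), and (d), respectively, which is again a contradiction.
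\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
\emph{Part (i).} If \(m_\rho\ge x\), no purchase followed by full effort is a pooling equilibrium. No deviation can benefit either type, so it satisfies D1.

Let \(m_\rho<x\). Then \(e_\Easy=e_\rho=0\) and \(e_\Hard=1\). Theorem~\ref{thm:exact} shows that \(G^1_\Easy<K<G^1_\Hard\) is necessary. It also shows that this is sufficient if \(G_\Easy<K\) at every response. Note that \(d_{1/2}(y)=(a+b)/2\) for every result.

Suppose \(x\le(a+b)/2\). Then \(\rho<1/2\), and full effort is a response to \(\mu=1/2\). Condition (ii) of the theorem therefore requires \(K>m_\Easy\). Conversely, \(G_\Easy\le m_\Easy\) at every response.

Suppose \(x>(a+b)/2\). Nobody works at \(\mu=1/2\). At \(\mu<1/2\), a result that induces effort has \(d_\mu\ge x>d_{1/2}\), and so \(d_\Easy>d_\Hard\) and \(d_\Easy\ge x\). It follows that \(G_\Easy\le G^0_\Easy\). Symmetrically, \(G_\Easy\le G^1_\Easy\) at \(\mu>1/2\). This proves sufficiency.

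If instead \(K\le G^0_\Easy\), Lemma~\ref{lem:connected} on \([0,1/2]\) gives a response with \(G_\Easy=K\). That response has \(G_\Hard<G_\Easy\), so \(\eps_\Hard<\eps_\Easy=0\). This violates (ii) or (iii), according to the position of its belief relative to \(\rho\).

\emph{Part (ii).} Here \(e_\Easy=0\), and \(G_\Easy\) is convex in \(\mu\) with endpoint values \((1-\pi)a\eta(a)\) and \(\pi b\eta(a)\). The lower bound thus gives \(\eps_\Easy<0\) at every belief. The upper bound is the inequality \(\eps_\Hard>e_\rho\) at \(\mu=1\). So all three conditions hold.

Now let \(m_\rho\le x\), so that \(e_\rho=0\). Condition (i) requires \(\pi b\eta(a)<K<\pi a\eta(a)\). If also \(K\le(1-\pi)a\eta(a)\), the response to \(\mu=0\) has \(\eps_\Easy\ge0\) and \(G_\Hard=(1-\pi)b\eta(a)<K\). This violates (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
Corollary~\ref{cor:interval} gives \(m_\rho<x\) and \(K>(1-\pi)a\). On a known easy task, a purchase motivates only low ability and earns \((1-\pi)a-K<0\). On a known difficult task, full effort is already obtained for free.

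Under commitment the belief stays at \(\rho\). If \(\rho\le1/2\), the return of high ability is \(b+\rho(a-b)\le m_\rho<x\). So a purchase again earns at most \((1-\pi)a-K<0\).
\end{proof}

For Theorem~\ref{thm:many} we need some notation and two lemmas. Under either assumption, the response after \(z\) depends on the belief only through the posterior mean \(r\) of \(\tau_z\). We call \(r\) the \emph{reading}. It ranges over the interval \(I_z=[\min\tau_z,\max\tau_z]\).

Let \(g_z(t,r)\) be the gain of type \(t\) at reading \(r\), so that \(G_z(s;t)=g_z(s,\tau_z(t))\). It is continuous in \(r\), and it is positive exactly when effort is positive with positive probability. Moreover,
\begin{equation}
\label{eq:slope}
g_z(t,r)-g_z(s,r)=(\tau_z(t)-\tau_z(s))\,S_z(r),
\end{equation}
where
\[
S_z(r)=
\begin{cases}
\Ex\big[\mathbf 1_{\{y\text{ live}\}}\,\beta_z\,\eta(\alpha_z+r\beta_z)\big]&\text{under Assumption~\ref{ass:unordered}},\\[2pt]
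\Ex\big[(d_\Hard-d_\Easy)\,\eta(d_r)\big]&\text{under Assumption~\ref{ass:graded}}.
\end{cases}
\]

\begin{lemma}
\label{lem:monotone}
Each \(S_z\) is nondecreasing. If \(g_z(t,r)\ge K_z\) and \(g_z(t,r)>0\), then \(g_z(t,r')>g_z(t,r)\) and \(S_z(r')>S_z(r)\) for every \(r'>r\) in \(I_z\). Finally, \(S_0\ge0\), with strict inequality at any reading that induces effort.
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:unordered}, a higher reading raises effort weakly after every result, and strictly wherever effort is positive. All the claims follow.

Under Assumption~\ref{ass:graded},
\[
(r'-r)\big(S_z(r')-S_z(r)\big)=\Ex\big[(d_{r'}-d_r)(\eta(d_{r'})-\eta(d_r))\big]\ge0,
\]
with strict inequality unless the two responses coincide almost surely. For the second claim it thus suffices to show \(g_z(t,r')>g_z(t,r)\).

By part (b) of the assumption, the hypothesis implies \(g_z(t,r)>g_z(t,t_1)\). If \(\eta\) is convex, then so is \(g_z(t,\cdot)\), and the conclusion follows. Otherwise use \(t^\circ\). A result that induces effort at \(r\) has \(d_r>x>d_{t^\circ}\). If \(r\le t^\circ\), the return after every such result is decreasing in the reading, which gives \(g_z(t,r)\le g_z(t,t_1)\), a contradiction. So \(r>t^\circ\). The return after every such result is then strictly increasing in the reading, and effort after other results cannot fall below zero. Hence \(g_z(t,r')>g_z(t,r)\).

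Lastly, \(S_0(r)=(m_\Hard-m_\Easy)\eta(m_r)\). Positive effort requires \(m_r>x>m_{t_1}\), and hence \(m_\Hard>m_\Easy\).
\end{proof}

\begin{lemma}
\label{lem:envy}
Fix \(u\ge0\), an action \((z,k)\), and a reading \(r\). Let \(t\) maximize \(g_z(s,r)-k-u_s\) over \(s\in T\), with maximum \(\gamma\). Then \(\Phi_t(u)>u_t\) in each of two cases:
\begin{enumerate}[label=(\roman*)]
\item \(\gamma>0\), \(t\) has the lowest index among the maximizers, and \(\tau_z(t)\ge r\);
\item \(\gamma\ge0\), \(g_z(t,r)>0\), and \(\tau_z(t)>r\).
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases \(g_z(t,r)\) is positive and at least \(K_z\). By Lemma~\ref{lem:monotone},
\[
P_z(t)\ge g_z(t,r)-k\ge u_t.
\]
For each \(s\) of lower index, \eqref{eq:slope} and the maximality of \(t\) give
\[
u_s+G_z(t;t)-G_z(s;t)\ \ge\ u_s+g_z(t,r)-g_z(s,r)\ \ge\ u_t.
\]
In case (i) the second inequality of each display is strict. In case (ii) the first inequality of each is strict, by Lemma~\ref{lem:monotone}. Either way, \(z\) achieves more than \(u_t\) in \eqref{eq:Phi}.
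\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Step 1: the equation has one solution.} The null diagnostic shows that \(\Phi(u)\ge0\) for \(u\ge0\). Under Assumption~\ref{ass:graded}, the maxima are attained by compactness. Since \(\Phi_t\) involves only tasks below \(t\), the equation is a recursion and has one solution.

Under Assumption~\ref{ass:unordered}, \(\Phi\) is monotone and maps \([0,1]^T\) into itself, so it has a fixed point by Tarski's theorem. Suppose \(u\) and \(u'\) are distinct fixed points. Among the tasks at which they differ, choose \(t\) to minimize \(\min\{u_t,u'_t\}\), and say \(u_t<u'_t\).

Let \(z\) attain \(\Phi_t(u')\). Then \(P_z(t)\ge u'_t>u_t\ge0\), so \(S_z(\tau_z(t))>0\). Since \(\Phi_t(u)=u_t\), some \(s\) of lower index satisfies \(u_s+h\le u_t\), where \(h=G_z(t;t)-G_z(s;t)>0\). Thus \(u_s<u_t\), and the choice of \(t\) forces \(u'_s=u_s\). But then \(u'_t\le u'_s+h\le u_t\), a contradiction.

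\emph{Step 2: every D1 payoff vector \(w\) satisfies \(w\ge\Phi(w)\).} The action \((0,0)\) guarantees \(w\ge0\). Suppose that some \(z\) achieves more than \(w_t\) in \(\Phi_t(w)\). Let \(k\) be slightly less than \(G_z(t;t)-w_t\). Then \(k>K_z\). At reading \(\tau_z(t)\), type \(t\) strictly gains from \((z,k)\), and every type of lower index strictly loses.

By Lemma~\ref{lem:monotone}, type \(t\) strictly gains at every reading \(r\ge\tau_z(t)\), while lower types strictly lose at every reading \(r\le\tau_z(t)\). If \((z,k)\) is unused, all lower types are therefore eliminated. The reading is then at least \(\tau_z(t)\), and \(t\) deviates.

If \((z,k)\) is used, its reading must be below \(\tau_z(t)\), or else \(t\) would strictly gain. Some type of lower index must then use it, although she strictly loses. Both cases are impossible.

\emph{Step 3: every D1 equilibrium has the stated form.} Let \(t\) use \((z,k)\), and let \(r\) be its reading. All users of this action maximize \(g_z(s,r)-k-w_s\), and the maximum is zero.

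Suppose the action induces effort. By Step 2 and Lemma~\ref{lem:envy}(ii), no user has index above \(r\). Since \(r\) is their mean index, all users have index \(r\). The agent therefore acts as if she knew the task, and \(w_t=G_z(t;t)-k\le P_z(t)\). The incentive constraint of each lower type \(s\) gives \(w_t\le w_s+G_z(t;t)-G_z(s;t)\). So \(z\) achieves at least \(w_t\) in \(\Phi_t(w)\).

Suppose the action induces no effort. Then \(w_t=-k\), so \(w_t=k=0\) and \(z=0\). The null diagnostic achieves at least zero in \(\Phi_t(w)\). If it induced effort at reading \(\tau_0(t)\), it would achieve strictly more by Lemma~\ref{lem:monotone}, contrary to Step 2. So here too the agent acts as if she knew the task.

Together with Step 2, these two cases give \(w=\Phi(w)\). Hence \(w=u\), and (i)--(iii) follow.

\emph{Step 4: existence, on path.} Assign to each \(t\) a maximizer \(z_t\) in \(\Phi_t(u)\) and the expenditure \(k_t=G_{z_t}(t;t)-u_t\ge K_{z_t}\). Assign to this action the response to reading \(\tau_{z_t}(t)\). By \eqref{eq:Phi}, no type of lower index gains by imitating \(t\). If some other type strictly gained, Lemma~\ref{lem:envy}(i) would contradict \(u=\Phi(u)\). So no type gains.

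We check that these responses agree with Bayes' rule. This is immediate for an action whose users all have the same index. Otherwise, let \(s\) be a user of lowest index. Her own reading cannot induce effort, since by Lemma~\ref{lem:monotone} she would then strictly gain from the response assigned to a higher user. Thus \(u_s=k_s=0\). As she gains from no other user's response, all those responses are zero. Every user \(t\) then has \(d_t\le x\) almost surely, so zero effort is also the response to their average.

\emph{Step 5: existence, off path.} For an unused action \((z,k)\), let
\[
\gamma(r)=\max_s\,[g_z(s,r)-k-u_s].
\]
If \(\gamma\le0\) on \(I_z\), no type is eliminated and any belief deters the deviation.

Otherwise let \(r^*=\inf\{r:\gamma(r)>0\}\). By Lemma~\ref{lem:envy}(i), whenever \(\gamma(r)>0\), a lowest-index maximizer has index below \(r\). In particular \(\gamma(\min I_z)\le0\), and by continuity \(\gamma\le0\) on \([\min I_z,r^*]\).

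Take \(r_n\to r^*\) with \(\gamma(r_n)>0\), and pass to a subsequence with a common lowest-index maximizer \(t\). Then \(\tau_z(t)\le r^*\). At \(r^*\), type \(t\) weakly gains and no type strictly gains, so \(t\) is not eliminated. The belief concentrated on \(t\) therefore satisfies D1. It deters the deviation because \(\gamma(\tau_z(t))\le0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackwell}]
At posterior \(q\), let \(A(q)\) be the return on task \(t\), let \(B(q)\) be the return on task \(\Hard\) minus that on task \(\Easy\), and let \(e(q)=\eta(A(q))\). Then \(S_z(t)=\Ex[Be]\). Both \(A\) and \(B\) are affine, \(A\) is positive, and \(e\) is nondecreasing. Since \(B(0)<0<B(\pi)\), the linear-fractional function \(R=B/A\) is increasing, and it is positive on \([\pi,1]\).

If the null diagnostic is optimal under public difficulty, there is nothing to prove. Suppose it is not. Let \(f=Ae-c\), and let \(\hat f\) be its concave envelope. The best purchase earns \(\hat f(\pi)+c(\pi)-K\), and the null diagnostic earns \(f(\pi)+c(\pi)\). So \(\hat f(\pi)>f(\pi)\).

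Let \((q_1,q_2)\) be the largest open interval containing \(\pi\) on which \(\hat f>f\). The envelope is affine on this interval and meets \(f\) at its ends. Splitting \(\pi\) into \(q_1\) and \(q_2\) is therefore optimal, and no optimal experiment puts mass on \((q_1,q_2)\). Any distribution of posteriors with mean \(\pi\) and no mass on that interval is a mean-preserving spread of the split. The split is thus the least informative optimum. It remains to show that a diagnostic used under hidden difficulty puts no mass on \((q_1,q_2)\).

Split any \(q\in(q_1,q_2)\) into \(q_1\) and \(q_2\), with probabilities \(p_1\) and \(p_2\) that preserve the mean. This strictly raises the expectation of \(f\). Since \(c\) is convex, it also strictly raises the expectation of \(Ae\). The latter increase is \(J_2-J_1\), where
\[
J_2=p_2A(q_2)\big(e(q_2)-e(q)\big),
\qquad
J_1=p_1A(q_1)\big(e(q)-e(q_1)\big)\ge0.
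\]
The increase in the expectation of \(Be\) is
\[
R(q_2)J_2-R(q_1)J_1\ \ge\ R(q_2)(J_2-J_1)>0.
\]

If a purchased diagnostic puts mass on \((q_1,q_2)\), splitting that mass strictly raises both \(P_z(t)\) and \(S_z(t)\). The split of \(\pi\) also improves on the null diagnostic in both respects: in \(P\) by hypothesis, and in \(S\) by the last display. By \eqref{eq:slope}, such an improvement strictly raises every term of the minimum in \eqref{eq:Phi}. Theorem~\ref{thm:many}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
\emph{Preliminaries.} Let \(\lambda_\Low\) and \(\lambda_\High\) be the probabilities that the two ability types work, so that
\[
G_\Easy=(1-\pi)a\lambda_\Low+\pi b\lambda_\High,
\qquad
G_\Hard=(1-\pi)b\lambda_\Low+\pi a\lambda_\High.
\]
If effort follows only results with \(d_\Easy\ge x\), then \((1-\pi)(a-x)\lambda_\Low\ge\pi(x-b)\lambda_\High\). The maximum of \(G_\Easy\) under this constraint is \(K^*\). So nothing is bought on a known easy task. On a known difficult task, full effort is free.

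At a belief \(\mu<1/2\), effort is nonincreasing in the posterior \(q\), while \(d_\Hard-d_\Easy\) is increasing in \(q\) and has positive mean. Chebyshev's covariance inequality gives
\begin{equation}
\label{eq:gap}
G_\Hard-G_\Easy\le m_\Hard-m_\Easy.
\end{equation}
The same bound holds for the null diagnostic at every belief.

Consider a separating candidate in which the easy type plays \((0,0)\) and the difficult type obtains \(u\ge m_\Hard-m_\Easy\). Let \((z,k)\) be unused, so that \(k>0\). At belief zero, \(G_\Easy<k\), and \eqref{eq:gap} gives \(G_\Hard-k<u\). So belief zero deters both types. It satisfies D1 in either of two cases:
\begin{itemize}
\item[(\(\ast\))] some response has \(G_\Easy=k\) and \(G_\Hard-k\le u\); or
\item[(\(\ast\ast\))] no response makes either type strictly gain.
\end{itemize}

\emph{Part (i).} Let
\[
u=\max_{\lambda_\Low,\lambda_\High\in[0,1]}\ \min\{G_\Hard-K,\ G_\Hard-G_\Easy\}.
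\]
Both terms strictly increase in \(\lambda_\High\). The first strictly increases in \(\lambda_\Low\), and the second strictly decreases in it. The unique maximizer is therefore
\[
\lambda_\High=1,
\qquad
\lambda_\Low=\lambda^*\equiv\frac{(K-\pi b)_+}{(1-\pi)a}<1.
\]
At this point \(G_\Easy=k^*\equiv\max\{K,\pi b\}\), and \(u>m_\Hard-m_\Easy\). Let \(z^*\) be the test that passes high ability always and low ability with probability \(\lambda^*\). At belief one, the agent works exactly when she passes.

Let the difficult type play \((z^*,k^*)\), which gives her \(u\) and would give the easy type zero. After any action \((z,k)\), a response with \(G_\Easy\le k\) has \(G_\Hard-k\le u\). This follows from the definition of \(u\) if \(z\ne0\), and from \eqref{eq:gap} if \(z=0\). If some response to an unused action has \(G_\Easy\ge k\), Lemma~\ref{lem:connected} gives one with equality, so (\(\ast\)) holds. Otherwise (\(\ast\ast\)) holds. The candidate is thus a D1 equilibrium.

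Now take any D1 equilibrium. Because \(x>(a+b)/2\), effort at a belief \(\mu\le1/2\) follows only results with \(d_\Easy>d_\Hard\) and \(d_\Easy\ge x\). At such a belief, any purchase has \(G_\Hard\le G_\Easy\le K^*<K\). This already shows that nothing is bought under commitment.

Some used action has posterior at most \(\rho\), and the easy type uses it. It cannot be a purchase, and it induces no effort since \(m_\rho<x\). So her equilibrium payoff is zero.

After \(z^*\), every response has \(G_\Easy\le k^*\). For \(\mu\le1/2\) this was just shown, and for \(\mu>1/2\) a failed agent does not work. So the easy type strictly loses from \((z^*,k)\) at every response whenever \(k>k^*\). If the difficult type earned less than \(u\), she would gain from this action for \(k\) close to \(k^*\), since Bayes' rule or D1 attributes it to her. She therefore earns at least \(u\).

Each action she uses has \(G_\Easy\le k\), since the easy type earns zero. By \eqref{eq:gap} it is a purchase, and by uniqueness of the maximizer it induces \((\lambda_\Low,\lambda_\High)=(\lambda^*,1)\). As \(\lambda^*<1\), the diagnostic is informative. If \(K\le\pi b\), then \(\lambda^*=0\) and the diagnostic reveals ability.

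\emph{Part (ii).} Let the difficult type play \((0,m_\Easy)\), which gives her \(u=m_\Hard-m_\Easy\) and would give the easy type zero. An unused action with \(k\ge m_\Easy\) satisfies (\(\ast\ast\)).

Let \(k<m_\Easy\). If \(z=0\), or if \(x=(a+b)/2\), the constant effort \(k/m_\Easy\) is a response to some belief, and it gives (\(\ast\)). In the remaining case \(K\le k<m_\Easy\), so \(x<(a+b)/2\). Full effort is then the response to beliefs slightly below \(1/2\). Lemma~\ref{lem:connected} gives a response to some \(\mu<1/2\) with \(G_\Easy=k\), and \eqref{eq:gap} gives (\(\ast\)). So the candidate is a D1 equilibrium.

Finally, let \(K>m_\Easy\). The easy type never buys, and she never gains from burning more than \(m_\Easy\). As in part (i), the difficult type then earns at least \(m_\Hard-m_\Easy\) in any D1 equilibrium. A purchase would give her at most \(m_\Hard-K\), which is less.
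\end{proof}

\end{document}
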